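# A Short Proof of the Well-Definedness Criterion for BLOG Models

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A probabilistic modeling language lets its user describe a large random structure one local choice at a time. Such a description is useful only if the local choices add up to a single distribution over whole structures. For a finite Bayesian network (BN) this is elementary, since the variables can be sampled in topological order. It is less clear when the objects themselves are unknown. A variable may then have infinitely many parents, and the order in which variables can be sampled may depend on the values that come up.

Milch et al. [2007] address this question for Bayesian logic (BLOG). Their main result, Theorem 1.10, says that a model with countably many basic variables defines a unique distribution, provided that in every world each variable belongs to a finite *self-supporting* instantiation. Their proof sketch numbers the variables and builds an auxiliary BN whose nodes stand for different variables in different worlds. It must then show that this BN exists, that its distribution is concentrated on possible worlds, and that the required product formula holds for sampling orders other than the chosen one.

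We give a complete proof that needs no auxiliary network and no preferred order. Each variable receives its own independent random seed. For every choice of seeds, we find a world in which each variable has the value that its seed dictates. That world agrees with a given self-supporting instantiation exactly when finitely many seeds fall into specified intervals. The product formula then follows from independence, for all orders at once. Uniqueness holds because the events in the formula are closed under intersection.

Section 2 illustrates the construction. Section 3 characterizes the possible worlds, and Section 4 proves the theorem for discrete conditional probability distributions (CPDs). This is the setting in which the original definition, written with point probabilities, is meaningful. With continuous CPDs the definition has to be read in integrated form, and Section 5 shows that the same proof then applies, under a measurability assumption. We use no result of Milch et al. Section 6 describes the earlier ideas on which we draw.

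## 2 Examples

**Example 1**
In the urn model of Milch et al. [2007], a Poisson number of balls receive random colors. Each draw picks a ball uniformly and reports its color with some noise. Every potential ball has a color variable, and all of these are parents of each reported color.

Give each variable a seed in $[0,1)$, and fill it in as soon as its distribution is determined. The first round fills in the number of balls. The second fills in all the colors (null for balls that do not exist) and the ball picked on each draw. After the third round, the reported colors are known too.

**Example 2**
A coin $C$ decides which of two Boolean variables is a noisy copy of the other:

```
C ~ Bernoulli[0.5]();
A if C then ~ Bernoulli[0.5]() else ~ NoisyCopy(B);
B if C then ~ NoisyCopy(A) else ~ Bernoulli[0.5]();
```

This model, of a kind studied by Milch et al. [2005], has a cyclic dependency graph, and no single sampling order works for it. Filling in by rounds still succeeds. The seed of $C$ decides whether $A$ or $B$ comes next, but each variable always uses its own seed.

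## 3 Semantics: Possible Worlds

### 3.1 Objects and basic variables

We first recall the definitions. A BLOG model $M$ has a typed first-order language whose function symbols are *random*, *nonrandom*, or *origin* functions. Functions may return the special value null. Each type has *guaranteed* objects, and nonrandom functions return guaranteed objects or null.

A *number statement* for type $\tau$ with origin functions $g_1,\dots,g_k$ gives rise to *generated* objects. These are the finitely nested tuples

$$q=(\tau,(g_1,o_1),\dots,(g_k,o_k),n),\qquad n\ge 1,$$

where the $o_i$ are guaranteed or generated objects of the appropriate types. In a model structure, a generated object *satisfies* this statement applied to $o_1,\dots,o_k$ if each $g_i$ maps it to $o_i$ and all other origin functions map it to null. No two number statements for a type have the same set of origin functions.

**Definition 1**
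The set $\Omega_M$ of *possible worlds* consists of the model structures in which:

1. each type comprises its guaranteed objects and some of its generated objects;
2. nonrandom functions have their given interpretations, and origin functions are null on guaranteed objects;
3. for each number statement and existing objects $o_1,\dots,o_k$, the objects satisfying the statement applied to them are the tuples above with $n=1,\dots,N$, for some finite $N\ge0$;
4. each existing generated object satisfies some number statement applied to existing objects.

The set $\mathbf V_M$ of *basic variables* contains a variable $f[o_1,\dots,o_k]$ for each random function and each appropriately typed tuple of objects. It also contains a variable $\#\tau[g_1=o_1,\dots,g_k=o_k]$ for each number statement and tuple. The former is the value of $f$, and the latter is the number $N$ in condition 3. We call the $o_i$ the variable's *arguments*. In a world where an argument of $V$ does not exist, $V$ takes its *default value* $d_V$. This is 0 for number variables, false for Boolean functions, and null otherwise.¹

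An *instantiation* $\sigma$ assigns a value $\sigma_V$ of the right type to each variable $V$ in some subset of $\mathbf V_M$. We write $\Omega_\sigma$ for the set of worlds that agree with $\sigma$. The *events* are the members of the σ-field on $\Omega_M$ generated by the basic variables, with Borel sets on real ranges.

¹ Milch et al. give the default for Boolean functions as null in their Definition 1.5 and as false in their Section 1.4.1. Our proof works with either, used consistently. We have also made explicit that conditions 3 and 4 concern only generated objects, and that guaranteed objects have no origins.

### 3.2 Which instantiations are worlds

For the generated object $q$ displayed above, let $N_q$ be the variable $\#\tau[g_1=o_1,\dots,g_k=o_k]$, and let $n_q=n$. We say that an assignment $V=v$ *mentions* $q$ if $v\ne d_V$ and $q$ is either $v$ or an argument of $V$. An instantiation mentions $q$ if one of its assignments does.

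**Lemma 2**
A generated object $q$ exists in a world $\omega$ if and only if $N_q(\omega)\ge n_q$. A complete instantiation $a$ agrees with a world if and only if $a_{N_q}\ge n_q$ for every $q$ that $a$ mentions, and this world is then unique.

**Proof** Conditions 3 and 4 give the first claim. They also show that the origin functions of an existing generated object are those recorded in its tuple. So the basic variables determine the world. The objects mentioned by a world's own values exist in it, so the condition on $a$ is necessary.

Conversely, suppose $a$ meets the condition. Let the existing objects be the guaranteed ones and those $q$ with $a_{N_q}\ge n_q$. Read the origin functions off the tuples, read the random functions off $a$, and give the nonrandom functions their fixed interpretations. Every mentioned object exists, so random functions return existing objects or null. So do origin functions: if $q$ exists then $a_{N_q}\neq0$, so the generated arguments of $N_q$ are mentioned. We thus have a model structure, and conditions 1–4 hold by construction. A variable whose arguments exist has the value given by $a$. Any other variable has its default value, both in this world and in $a$. ■

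From now on we identify each world with its complete instantiation.

## 4 Semantics: Probabilities

### 4.1 Dependency statements and support

The dependency or number statement for $V$ prescribes a distribution $c_V(\omega)$ over values of $V$ in each world $\omega$. One finds the first clause whose condition holds in $\omega$, evaluates its CPD arguments in $\omega$, and passes them to its elementary CPD. If an argument of $V$ does not exist, or no clause applies, then $c_V(\omega)$ is the point mass at $d_V$.

BLOG allows a CPD to give positive probability to a generated object only if that object was passed to it. Any such object therefore exists in $\omega$. Throughout this section the CPDs are *discrete*: each $c_V(\omega)$ is concentrated on countably many values.

**Definition 3**
An instantiation $\sigma$ *supports* $V$ if the worlds in $\Omega_\sigma$ agree on whether all the arguments of $V$ exist and, when they do, on the applicable clause and the values of its CPD arguments. A finite instantiation $\sigma$ is *self-supporting* if its variables can be listed as $X_1,\dots,X_N$ so that each $X_n$ is supported by $\sigma_{<n}$, the restriction of $\sigma$ to $X_1,\dots,X_{n-1}$.

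We need only two properties of support. If $\sigma$ supports $V$, then so does every extension of $\sigma$. Also, $c_V$ is then constant on $\Omega_\sigma$, and we write $p_V(\cdot\mid\sigma)$ for its value there. If $\Omega_\sigma$ is empty, we let $p_V(\cdot\mid\sigma)$ be the point mass at $d_V$; this choice is immaterial.

**Definition 4**
A distribution $P$ on $\Omega_M$ *satisfies* $M$ if, for every self-supporting $\sigma$ and every listing as in Definition 3,

$$P(\Omega_\sigma)=\prod_{n=1}^N p_{X_n}(\sigma_{X_n}\mid\sigma_{<n}).\tag{1}$$

The model is *well-defined* if exactly one distribution satisfies it.

The criterion of Milch et al. consists of the countability of $\mathbf V_M$ together with the following hypothesis.

> **(H)** For every world $\omega$ and basic variable $V$, some self-supporting instantiation agrees with $\omega$ and includes $V$.

### 4.2 Worlds from seeds

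For each discrete distribution $c$, cut $[0,1)$ into half-open intervals, one of length $c(v)$ for each value $v$ of positive probability. Let $s(c,u)$ be the value whose interval contains the *seed* $u$. A uniform seed yields a sample from $c$. Since $s$ returns only values of positive probability, the rules of Section 4.1 imply that for every world $\omega$ and seed $u$:

$$\text{every object mentioned by the assignment } V=s(c_V(\omega),u)\text{ exists in }\omega.\tag{2}$$

**Lemma 5**
Assume (H). For every family of seeds $(u_V)_{V\in\mathbf V_M}$, there is a world $\omega$ such that

$$V(\omega)=s(c_V(\omega),u_V)\qquad\text{for all }V\in\mathbf V_M.\tag{3}$$

**Proof** We fill in the variables in rounds $t=0,1,2,\dots$, never changing a value once it is filled in. Let $\sigma_t$ consist of the assignments made before round $t$, so $\sigma_0$ is empty, and let $\sigma_\infty=\bigcup_t\sigma_t$. For $t\le\infty$, let $\omega_t$ be $\sigma_t$ completed with default values. In round $t$, every unfilled variable $V$ that $\sigma_t$ supports is given the value $s(c_V(\omega_t),u_V)$.

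We check by induction on $t\le\infty$ that $\omega_t$ is a world, so that the rounds make sense. If $\omega_t$ mentions $q$, it does so through an assignment made in some round $r<t$. By (2), $q$ exists in $\omega_r$, so $N_q(\omega_r)\ge n_q\geq1$. This is not the default value, so $N_q$ was already filled in and has the same value in $\omega_t$. By Lemma 2, $\omega_t$ is a world.

Put $\omega=\omega_\infty$. If $V$ is filled in round $t$, then $\omega_t$ and $\omega$ both agree with $\sigma_t$, which supports $V$. Hence $c_V(\omega_t)=c_V(\omega)$, and (3) holds for $V$.

Finally, every variable $V$ does get filled in. By (H), some self-supporting instantiation agrees with $\omega$ and includes $V$. List it as $X_1,\dots,X_N$. If $X_1,\dots,X_{n-1}$ are filled in before round $t$, then $\sigma_t$ gives them their values in $\omega$. So $\sigma_t$ supports $X_n$, which is filled in by the end of round $t$. By induction on $n$, all the $X_n$ are filled in. ■

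The default values are what allow us to use (H). That hypothesis speaks only about worlds, and completing $\sigma_\infty$ gives us a world before we know that the process has reached every variable.

### 4.3 Well-definedness

We use two standard facts from probability theory. There exists a countable family of independent uniform random variables. Also, two probability measures that agree on a class of sets closed under finite intersections agree on the σ-field it generates [Kallenberg, 2002, Lemma 1.17].

**Theorem 6** (Theorem 1.10 of Milch et al. [2007])
Let $M$ be a BLOG model with discrete CPDs. If $\mathbf V_M$ is at most countable and (H) holds, then $M$ is well-defined.

**Proof** Take independent seeds $U_V$, uniform on $[0,1)$, and let $W$ be the world that Lemma 5 builds from them. Let $\sigma$ be self-supporting, with any listing $X_1,\dots,X_N$ as in Definition 3, and put $p_n=p_{X_n}(\cdot\mid\sigma_{<n})$. If $W$ agrees with $\sigma_{<n}$, then $c_{X_n}(W)=p_n$, so (3) gives $X_n(W)=s(p_n,U_{X_n})$. By induction on $n$,

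$$W\in\Omega_\sigma\iff s(p_n,U_{X_n})=\sigma_{X_n}\ \text{ for } n=1,\dots,N.\tag{4}$$

The $N$ conditions on the right involve different seeds. They are therefore independent, with probabilities $p_n(\sigma_{X_n})$. So $\Pr(W\in\Omega_\sigma)$ is the product in (1).

Next, the sets $\Omega_\sigma$ with $\sigma$ self-supporting, together with the empty set, are closed under intersection. Indeed, if two such instantiations conflict, their sets are disjoint. Otherwise their union is self-supporting: list the variables of the first, then the remaining variables of the second in their own order. Let $\mathcal G$ be the σ-field that these sets generate. By (4), $W$ is measurable with respect to $\mathcal G$, and its law is the only distribution on $\mathcal G$ obeying (1).

If every variable has a countable range, there are only countably many finite instantiations. By (H), the event $\{V=v\}$ is the union of the sets $\Omega_\sigma$ with $\sigma$ self-supporting and $\sigma_V=v$. So $\mathcal G$ contains all events, and we are done.

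If some ranges are uncountable, we discard a null set. Call a self-supporting instantiation *positive* if its product in (1) is nonzero. There are countably many of these, because the CPDs are discrete. Let $\Omega^+\in\mathcal G$ be the set of worlds that, for each $V$, agree with a positive instantiation including $V$. By (H) and (4), $W$ always lies in $\Omega^+$. Within $\Omega^+$, an event $\{V\in C\}$ coincides with the union of the $\Omega_\sigma$ with $\sigma$ positive and $\sigma_V\in C$. Hence $E\cap\Omega^+\in\mathcal G$ for every event $E$. It follows that $W$ is measurable, and its law satisfies $M$. Any $P$ satisfying $M$ agrees with this law on $\mathcal G$, so $P(\Omega^+)=1$ and $P(E)=P(E\cap\Omega^+)=\Pr(W\in E)$. ■

## 5 Continuous Distributions

With continuous CPDs, (1) cannot be taken literally. If a model has just one variable, with a Gaussian CPD, then every atomless distribution on the reals obeys (1). The formula must be imposed on sets of instantiations.

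For a list $X=(X_1,\dots,X_N)$ of distinct basic variables, let $S_X$ be the set of value tuples that are self-supporting in that order. Extend $p_V(\cdot\mid\sigma)$ by making it the point mass at $d_V$ when $\sigma$ does not support $V$. We call $M$ *measurable* if each $S_X$ is Borel and each $p_{X_n}(\cdot\mid x_{<n})$ is a measurable function of the tuple $x_{<n}$. The integrated form of (1) is

$$P(X\in B)=\int_B\ \prod_{n=1}^N p_{X_n}(dx_n\mid x_{<n})\qquad\text{for all lists $X$ and Borel }B\subseteq S_X.\tag{5}$$

Taking $B$ to be a single point recovers (1). When all ranges are countable, measurability is automatic and (5) is equivalent to (1).

**Theorem 7**
Let $M$ be a measurable BLOG model with arbitrary CPDs. If $\mathbf V_M$ is at most countable and (H) holds, then exactly one distribution on $\Omega_M$ obeys (5).

**Proof** We first replace the sampler. For any probability kernel $\mu$ into a Borel space, there is a jointly measurable $f$ such that $f(y,U)$ has law $\mu(y,\cdot)$ when $U$ is uniform [Kallenberg, 2002, Lemma 3.22]. Applied to the space of all distributions on the range of $V$, this gives a measurable sampler $s(c,u)$ for $V$.

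Redefine $s(c,u)$ to be $d_V$ whenever $c$ is the point mass at $d_V$, or the output is a generated object of $c$-probability zero. There are countably many generated objects, since $q$ is determined by $(N_q,n_q)$. So the change is measurable, and for each $c$ it affects a null set of seeds. Now (2) holds. This is the only property of $s$ used in Lemma 5, so we obtain $W$ as before.

Fix $X$ and define $Z_n=s(p_{X_n}(\cdot\mid Z_{<n}),U_{X_n})$ recursively. The law of $Z=(Z_1,\dots,Z_N)$ is the product of kernels in (5). For $x\in S_X$, (4) says that $X(W)=x$ if and only if $Z=x$. So for Borel $B\subseteq S_X$, the set $\{X(W)\in B\}$ equals $\{Z\in B\}$. It is thus measurable and has the required probability.

The events $\{X\in B\}$ with Borel $B\subseteq S_X$ are closed under intersection, by merging two lists as before. They generate all events: by (H), $\{V\in C\}$ is the union of the events $\{X\in S_X,\ V\in C\}$ over the countably many lists $X$ containing $V$. Hence $W$ is measurable, and its law is the unique distribution obeying (5). ■

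## 6 Related Work

The theorem and the notion of a self-supporting instantiation are due to Milch et al. [2007], building on their contingent Bayesian networks [Milch et al., 2005]. The detailed development is in the dissertation of Milch [2006]. As we recall it, that treatment also works through a chosen outcome-dependent order, organized as a *split tree*. Our step-by-step comparison is with the published sketch. Its auxiliary variables can be viewed as the coordinates of our $W$, read off in one particular adaptive order. Equation (4) removes the need to pass from that order to the others.

Wu et al. [2018] give a measure-theoretic semantics for BLOG, and their description of consistent assignments is close to Lemma 2. Their existence and uniqueness theorem permits uncountably many variables, which ours does not. It requires a well-founded dependency graph, so it does not cover Example 2. Ibeling and Icard [2019] study structural equations over infinitely many variables, with a temporal order fixed in advance.

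The ingredients of our proof are old. Writing a random variable as a function of its parents and independent noise is the basis of structural equation models [Pearl, 2000]. Independent choices followed by a deterministic program underlie the semantics of Sato [1995] and Poole [1997]. Filling in by rounds is the usual least fixed point iteration [van Emden and Kowalski, 1976]. Lemma 5 is a relative of the theorem of Witsenhausen [1971] that a system of agents with an outcome-dependent causal order is solvable; see Heymann et al. [2021] for a recent account. Grohe et al. [2021] use Markov processes to prove that parallel and sequential evaluation agree in Generative Datalog.

Our contribution is to combine these ideas into a direct proof for BLOG. In it, default completion keeps the iteration inside the set of worlds, and one seed per variable yields (1) for all orders simultaneously.

## 7 Conclusions and Future Work

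Under the criterion of Milch et al., a BLOG model can be treated as a system of equations driven by independent seeds. The system has a solution for every choice of seeds, and the law of that solution is the distribution that the model defines.

We have not addressed how to check (H) from the text of a model, or the running time of inference. Another question is how far (H) can be weakened. Some natural recursive models have finite supports only with probability one, and it would be useful to have criteria for them that are as easy to justify.
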